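# On the Diversity of Classification Tasks: The Price of Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors in the exponent, how many binary classification tasks are needed for task diversity in the sense of Tripuraneni, Jordan and Jin (2020). Tasks are noiseless halfspaces in $r$ Gaussian features. The learner places linear heads on an arbitrary nonlinear representation of width $D\ge r$. For regression, $r$ tasks are diverse at every width. For classification at any fixed accuracy, we show that both the least number of diverse tasks and the reciprocal of the best diversity parameter equal
$$r^{\Theta(1)}\exp\Big(\tilde\Theta\big(\min\{\sqrt{D/r},\,r\}\big)\Big).$$
Polynomially many tasks therefore suffice up to width about $r\log^2 r$, and no further. Random tasks attain the upper bound, which rests on a worst-case to average-case reduction for linear probing. The lower bound is an explicit representation that solves every training task perfectly, yet leaves all linear probes near chance on a new halfspace.

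## 1 Introduction

A common way to build a classifier from few labels is to pretrain a network on other classification problems, freeze it, and fit a new last layer. Tripuraneni et al. (2020) explain the success of this method through *task diversity*. Training tasks are diverse if every representation that does well on them on average also does well on each possible new task.

Their examples include logistic classification with a linear representation and regression with a deep one. In both, diversity holds once the true heads span the feature space. The reason is that the conditional law of a label determines a real-valued score, and scores can be added. A noiseless class label determines only the sign of a score. Accordingly, their diversity bound for logistic regression decays exponentially in the norm of the heads, and it says nothing about deterministic labels. This leaves a basic case open:

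> **When labels are hard and the learned representation is nonlinear, how many classification tasks does diversity require?**

The answer depends on a parameter that does not affect diversity in regression, the width $D$ of the learned representation. Let $r$ be the number of true features and put
$$\kappa=\min\{\sqrt{D/r},\,r\}.$$
Write $t^\star$ for the least number of diverse tasks and $\nu^\star$ for the best diversity parameter. Informally, at any fixed accuracy,
$$\log r+\kappa\ \lesssim\ \log t^\star,\ \log(1/\nu^\star)\ \lesssim\ \log r+\kappa\,\mathrm{polylog}(\kappa).$$

This statement combines three results.

- **A lower bound for all task families.** For any $e^{c\kappa}$ tasks, some representation of width $D$ solves them all without error while every linear probe is close to random guessing on one further task.
- **A worst-case to average-case reduction.** If a representation of width $D$ has error $r^{-O(1)}e^{-\tilde O(\kappa)}$ on a random halfspace, then it has small error on every halfspace. No margin, smoothness or capacity assumption is needed.
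- **Near-optimality of random tasks.** Independent Gaussian tasks match the lower bound up to the logarithmic factor, simultaneously for all representations of width $D$.

### 1.1 Related Work

Baxter (2000) and Maurer et al. (2016) bound the risk on a new task drawn from the same distribution as the training tasks. Aliakbarpour et al. (2024) study halfspaces over linear representations in that model. Diversity conditions (Du et al., 2020; Tripuraneni et al., 2020) instead require the training tasks to cover the possible targets. Zhao et al. (2023) verify such a condition for multinomial logistic labels with bounded logits.

The closest lower bound is due to Xu and Tewari (2021), who show that ReLU heads can require exponentially many tasks. Each of their tasks vanishes outside a small cap, and the input distribution is chosen adversarially. Here the heads are linear, the features are Gaussian, and the difficulty is controlled by the learner's width.

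A separate literature asks whether multitask classification makes latent variables linearly decodable. Johnston and Fusi (2023) observe this effect for random halfspace tasks. Vafidis et al. (2025) prove a version of it for agents that output exact posterior probabilities, and their theorem requires noise. Collins et al. (2024) analyze a particular gradient method on two-layer networks. For hard labels and arbitrary representations, we know of no earlier bounds on $t^\star$ beyond the elementary $r\le t^\star\le e^{O(r)}$, even when $D=r$.

Our proofs borrow several ideas. We normalize heads as in the sign-rank bound of Forster (2002), and we use an entropy estimate in the style of Bourgain et al. (1989). The observation that a low-dimensional space captures little of a random high-degree function is standard in dimension lower bounds (e.g., Kamath et al., 2020). Lemma 4 was suggested by a lemma of Huang (1999) in several complex variables, which says that a nonzero multiple of the inner product cannot have small rank.

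## 2 Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The positive constants $c,C$ are absolute, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change between occurrences.

### 2.1 Classification with a shared representation

All tasks share an input $x\sim\mathbb P_x$ and a true representation $z=h^\star(x)\in\mathbb R^r$, where $r\ge2$.

**Assumption 1** (Gaussian features, hard labels). We have $z\sim\mathcal N(0,I_r)$. A task is a vector $\alpha\neq0$, and its label is $y=\operatorname{sign}\langle\alpha,z\rangle$.

For $D\ge r$, let $\mathcal H_D$ be the class of all measurable maps from inputs to $\mathbb R^D$. Heads are linear and the loss is zero-one, with ties counted as mistakes. The error of the best probe on $h$ for task $\alpha$ is
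$$\operatorname{err}(\alpha,h)=\inf_{\beta\in\mathbb R^D}\mathbb P\big(\langle\alpha,z\rangle\langle\beta,h(x)\rangle\le0\big).$$
Two tasks at angle $\varphi$ disagree with probability $\varphi/\pi$. Hence the error of any fixed head, and also $\operatorname{err}(\cdot,h)$, is $1/\pi$-Lipschitz in the angle.

### 2.2 Task diversity

The true representation has zero error, so Definition 3 of Tripuraneni et al. (2020) takes the following form.

**Definition 1.** Tasks $\alpha_1,\dots,\alpha_t$ are **$(\nu,\epsilon)$-diverse at width $D$** if every $h\in\mathcal H_D$ satisfies
$$\sup_{\theta\ne0}\operatorname{err}(\theta,h)\le\frac1\nu\cdot\frac1t\sum_{j=1}^t\operatorname{err}(\alpha_j,h)+\epsilon .$$

The supremum is their worst-case representation difference, and the average is their task-averaged representation difference. Fix $\epsilon\in(0,1/2)$. Let $t^\star$ be the least size of a family that is $(\nu,\epsilon)$-diverse for some $\nu>0$. Let $\nu^\star$ be the supremum of the values $\nu$ attained by finite families of any size.

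## 3 Main Results

Assumption 1 is in force throughout. With $C$ a sufficiently large absolute constant, set
$$\kappa=\min\{\sqrt{D/r},r\},\qquad \Lambda=\log r+\kappa\log^{C}(2+\kappa).$$

### 3.1 Wide representations can hide a task

**Theorem 1.** *Let $\epsilon\in(0,1/2)$ and $D\ge2r$. For any tasks $\alpha_1,\dots,\alpha_t$ there are $h\in\mathcal H_D$ and a target $\theta$ such that $\operatorname{err}(\theta,h)\ge\epsilon$, while all but a fraction $e^{-c_\epsilon\kappa}$ of the training tasks have a head with zero error on $h$.*

*Moreover, for all $D\ge r$, every $(\nu,\epsilon)$-diverse family satisfies*
$$t\ge\max\{r,\ e^{c_\epsilon\kappa}\},\qquad \nu\le C_\epsilon\min\{r^{-1/2},\ e^{-c_\epsilon\kappa}\}.$$

The construction multiplies each true score $\langle\alpha,z\rangle$ by a positive quadratic that involves about $\kappa$ feature coordinates. This preserves all labels. The multipliers are chosen so that every linear combination of the new scores has an almost unbiased sign given $\langle\theta,z\rangle$. The coordinates of $h$ are cubic polynomials in the features, one clipped feature, and some independent nuisance variables.

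### 3.2 From random targets to every target

**Theorem 2.** *For every $\epsilon\in(0,1/2)$, $D\ge r$ and $h\in\mathcal H_D$,*
$$\sup_{\theta\neq 0}\operatorname{err}(\theta,h)\le\epsilon+e^{C_\epsilon\Lambda}\ \mathbb E_{\alpha\sim\mathcal N(0,I_r)}\operatorname{err}(\alpha,h).$$

The probe for a unit target $\theta$ has a simple description. Take the heads of the tasks with $\langle\alpha,\theta\rangle=\lambda$, where $\lambda$ is slightly larger than $(D/r)^{1/4}$. Put them in Forster's isotropic position and average them.

The following heuristic explains the exponent. A score with the correct sign has the form $\langle\alpha,z\rangle P(\alpha,z)$ with $P\ge0$. Width $D$ leaves room for the linear part of $P$ to involve only about $k=D/r$ directions. If the averaged head fails, $P$ must have correlation of order $-\lambda$ with the inner product of $\alpha$ and $z$ in those directions. We then give $\alpha$ and $z$ correlation $k^{-1/4}$ in those directions, which makes $P$ negative once $\lambda\gg k^{1/4}$. Conditioning on $\lambda$ and introducing this correlation each cost a factor of roughly $e^{\sqrt k}$.

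### 3.3 The number of diverse tasks

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2)$ and $t\ge e^{C_\epsilon\Lambda}\log(2/\delta)$. With probability at least $1-\delta$, a family of $t$ independent $\mathcal N(0,I_r)$ tasks is $(e^{-C_\epsilon\Lambda},\epsilon)$-diverse at width $D$. Together with Theorem 1, this gives*
$$c_\epsilon(\log r+\kappa)-C_\epsilon\ \le\ \log t^\star,\ \log(1/\nu^\star)\ \le\ C_\epsilon\big(\log r+\kappa\log^C(2+\kappa)\big).$$

For fixed $\epsilon$, the resulting regimes are as follows.

| Width $D$ | $t^\star$ and $1/\nu^\star$ |
|---|---|
| $D\le r\log^2r/(\log\log r)^{2C}$ | polynomial in $r$ |
| $D/(r\log^2r)\to\infty$ | superpolynomial in $r$ |
| $D=r^{1+a}$ with $0<a\le2$ | $\exp(\tilde\Theta(r^{a/2}))$ |
| $D\ge r^3$ | $\exp(\tilde\Theta(r))$ |

The cost comes from requiring transfer to every target. For a randomly drawn target, $\mathrm{poly}(D)$ training tasks always suffice (Lemma 5).

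## 4 Applications

### 4.1 Multitask classification with nonlinear features

Consider two-stage empirical risk minimization with the zero-one loss. The first stage fits a representation from $\mathcal H\subseteq\mathcal H_D$ using $n$ samples per training task. The second fits a head using $n_0$ target samples. Suppose $\mathcal H$ contains $h^\star$, padded with zeros. Let $V$ be the VC dimension of the sets $\{(j,x,y):y\langle\beta_j,h(x)\rangle\le0\}$ as $h\in\mathcal H$ and $\beta_1,\dots,\beta_t$ vary.

**Corollary 1.** *For tasks drawn as in Theorem 3 and any target, with probability at least $1-3\delta$ the target error is at most*
$$\epsilon+e^{C_\epsilon\Lambda}\sqrt{\frac{V+\log(1/\delta)}{nt}}+C\sqrt{\frac{D+\log(1/\delta)}{n_0}} .$$

Only the width of the last layer enters $\Lambda$. When $D=O(r)$, the prefactor is polynomial in $r$, however large the earlier layers are.

### 4.2 Other losses

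Suppose the learner observes the real values $\langle\alpha_j,z\rangle$ and uses squared loss. The best risk attainable on $h$ is then a positive semidefinite quadratic form in $\alpha$ (Tripuraneni et al., 2020, Lemma 6). So $r$ orthonormal tasks are $(1/r,0)$-diverse over unit targets at every width. With hard labels, switching to the logistic loss does not restore this behavior.

**Corollary 2.** *Let $D\ge2r$ and $t<e^{c_\epsilon\kappa}$. With unconstrained heads, the representation of Theorem 1 has infimal logistic risk zero on every training task. Every head has logistic risk at least $\epsilon\log2$ on the target.*

## 5 Conclusion

With hard labels, a well-conditioned family of tasks need not be diverse. The number of tasks required is exponential in $\sqrt{D/r}$ until the width reaches $r^3$. Our bounds leave a polylogarithmic gap in the exponent, do not optimize the dependence on $\epsilon$, and assume Gaussian features. Like the definition of diversity, the lower bound concerns all representations that fit the training tasks. Whether gradient methods avoid the bad ones is a separate question.

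## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024. arXiv:2312.13978.
- J. Baxter. A model of inductive bias learning. *JAIR* 12, 2000.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024. arXiv:2307.06887.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. arXiv:2002.09434, 2020.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65, 2002.
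- X. Huang. On a linearity problem for proper holomorphic maps between balls in complex spaces of different dimensions. *J. Differential Geom.* 51, 1999.
- W. J. Johnston, S. Fusi. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nat. Commun.* 14, 2023.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR* 17, 2016.
- E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
- N. Tripuraneni, M. I. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020. arXiv:2006.11650.
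- P. Vafidis, A. Bhargava, A. Rangel. Disentangling representations through multi-task learning. *ICLR*, 2025. arXiv:2407.11249.
- Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. *NeurIPS*, 2021. arXiv:2105.14989.
- Y. Zhao, J. Chen, S. Du. Blessing of class diversity in pre-training. *AISTATS*, 2023. arXiv:2209.03447.

# Appendices

**Notation:** Function norms $\|f\|_p$ refer to standard Gaussian measure. The symmetric Hermite tensors are defined by
$$e^{\langle x,a\rangle-|x|^2/2}=\sum_m\langle x^{\otimes m},\mathrm{He}_m(a)\rangle/m!.$$
We put $f^{(m)}=\mathbb E[f(a)\mathrm{He}_m(a)]$, so that $\|f\|_2^2=\sum_m\|f^{(m)}\|_F^2/m!$. Orthogonal projection onto a subspace $\mathcal V$ is written $\Pi_{\mathcal V}$.

Besides standard concentration and VC inequalities, we use five facts.

- **(F1)** (Forster, 2002.) Suppose $N\ge D$ and any $D$ of $\beta_1,\dots,\beta_N\in\mathbb R^D$ are linearly independent. Then for some invertible $A$, the vectors $\beta_i'=\sqrt D\,A\beta_i/|A\beta_i|$ satisfy $\frac1N\sum_i\beta_i'\beta_i'^\top=I$.
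- **(F2)** (Hypercontractivity; Nelson, 1973.) For $0\le\vartheta\le1$, we have $\sum_m\vartheta^{2m}\|f^{(m)}\|_F^2/m!\le\|f\|_{1+\vartheta^2}^2$.
- **(F3)** (Dual Sudakov inequality; Ledoux and Talagrand, 1991, Chapter 3.) For any norm $\|\cdot\|_X$ on $\mathbb R^D$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|_X)^2/\zeta^2)$ balls of $X$-radius $\zeta$. Here $g$ is standard Gaussian.
- **(F4)** (Carbery and Wright, 2001.) A polynomial $g$ of degree at most two in Gaussian variables with $\|g\|_2=1$ satisfies $\mathbb P(|g|\le\zeta)\le C\sqrt\zeta$. In particular, $\mathbb E\big|\log|g|\big|\le C$.
- **(F5)** (Pollack and Roy, 1993.) Any $M$ polynomials of degree at most $D$ in $N$ variables have at most $(CDM)^N$ sign patterns in $\{-1,0,1\}^M$.

## A Proofs in Section 3

### A.1 The lower bound

*Proof of Theorem 1.* Let $p=\min\{r-1,\lfloor\sqrt{D/2r}\rfloor\}$, so that $p\ge\kappa/3$. Let $J\ge1$ be a constant depending on $\epsilon$, to be chosen later. In an orthonormal basis, also to be chosen, write $z=(z_1,v,w)$ with $v\in\mathbb R^p$. The target $\theta$ is the first basis vector.

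We use auxiliary variables $\omega\sim\mathcal N(0,I_p)$ and $\sigma$, where $\log\sigma$ is uniform on $[J,2J]$. They are independent of each other and of $z$. This requires no assumption on the input. The norm $|z|$ is atomless and independent of $z/|z|$, so we can generate $\omega$, $\sigma$ and a fresh radius measurably from it. Replacing $|z|$ by the fresh radius changes no label.

**The representation.** Let $\tilde z_1$ be $z_1$ clipped to $[-J,J]$. For $\alpha=(\rho,a,b)$ with $a\in\mathbb R^p$ and $|a|=1$, put $A=\langle a,v\rangle$, $B=\langle a,\omega\rangle$, and
$$K_\alpha=\langle\alpha,z\rangle P_\alpha,\qquad P_\alpha=1+A^2+B^2+\rho(\sigma B-3\tilde z_1A).$$
We can write
$$P_\alpha=a^\top(I+vv^\top+\omega\omega^\top)a+\rho\langle a,\sigma\omega-3\tilde z_1v\rangle .$$
Hence the functions $K_\alpha$ span a space of dimension at most $r(p(p+1)/2+p)\le2rp^2\le D$. Let $h$ list a basis of this space, padded with zeros.

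**Training tasks.** Suppose $|\rho|\le\rho_0:=e^{-2J}$. Completing squares gives $P_\alpha\ge1-\rho^2(\sigma^2+9J^2)/4\ge1/2$. So $K_\alpha$ solves task $\alpha$ without error.

In a uniformly random orthonormal basis, a fixed task fails to be a positive multiple of such an $\alpha$ with probability
$$\mathbb P(|\mathcal N(0,1)|>\rho_0\chi_p)\le\mathbb Ee^{-\rho_0^2\chi_p^2/2}=(1+\rho_0^2)^{-p/2}.$$
Choose a basis in which the fraction of failing tasks is at most this number.

**The target.** Every probe has the form $f=\sum_i\lambda_iK_{(\rho_i,a_i,b_i)}$. Fix $z_1$ with $|z_1|\le J$, and take all expectations conditionally on it. Define
$$S=\sum_i\lambda_i\rho_ia_ia_i^\top,\qquad T=\sum_i\lambda_i\rho_ib_ia_i^\top,\qquad \xi=\sum_i\lambda_i\rho_i^2a_i.$$
Expanding the products gives $f=f_0+f_1+\sigma g$, where
$$\begin{aligned}
f_0&=\textstyle\sum_i\lambda_i(A_i+\langle b_i,w\rangle)(1+A_i^2+B_i^2),\\
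g&=v^\top S\omega+w^\top T\omega+z_1\langle\xi,\omega\rangle,\\
f_1&=z_1\big[(\omega^\top S\omega-\operatorname{tr}S)-2(v^\top Sv-\operatorname{tr}S)-3w^\top Tv-3z_1\langle\xi,v\rangle\big].
\end{aligned}$$
The summands of $g$ are orthogonal, as are those of $f_1$. Therefore
$$\|f_1\|_2^2=z_1^2\big(10\|S\|_F^2+9\|T\|_F^2+9z_1^2|\xi|^2\big)\le10J^2\|g\|_2^2.$$
The function $f_0$ is odd in $(v,w)$. If $g\equiv0$, then $f=f_0$ and $\mathbb E\operatorname{sign}f=0$. Otherwise, rescale so that $\|g\|_2=1$.

The reflection $\omega\mapsto-\omega$ negates $g$ and fixes $f_0$ and $f_1$. Averaging over this reflection and over $\sigma$ gives
$$\mathbb E\operatorname{sign}f=\mathbb E\,\phi\big((f_0+f_1)/|g|\big),\qquad \phi(s)=\operatorname{sign}(s)\,\mathbb P(\sigma<|s|).$$
The function $\phi$ is $(e^{-J}/J)$-Lipschitz. We split according to whether $|g|\le e^{-J/2}$ and use (F4). This shows that deleting $f_1$ changes the expectation by at most $Ce^{-J/4}$.

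Let $g^-$ be $g$ composed with $(v,w)\mapsto(-v,-w)$. Then $\mathbb E\phi(f_0/|g|)=-\mathbb E\phi(f_0/|g^-|)$. On each half-line, $\phi(s)$ is $1/J$-Lipschitz as a function of $\log|s|$. Hence
$$2\,|\mathbb E\phi(f_0/|g|)|\le J^{-1}\,\mathbb E\big|\log|g|-\log|g^-|\big|\le C/J.$$
Thus $|\mathbb E[\operatorname{sign}f\mid z_1]|\le C/J$ whenever $|z_1|\le J$. Integrating over $z_1$,
$$\mathbb P(z_1f\le0)\ge\tfrac12\big(1-\mathbb E\operatorname{sign}(z_1f)\big)\ge\tfrac12-C/J .$$
Taking $J$ large proves the first assertion.

**Consequences for diversity.** Apply the first assertion with $(\epsilon+1/2)/2$ in place of $\epsilon$. It gives $\nu\le C_\epsilon e^{-c_\epsilon\kappa}$. If $t<e^{c_\epsilon\kappa}$, then no training task fails, so no $\nu>0$ is possible.

For the bounds in terms of $r$, let $h$ be the projection of $z$ onto $\theta^\perp$, for a unit vector $\theta$. Then $\operatorname{err}(\theta,h)=1/2$ and $\operatorname{err}(\alpha,h)\le|\langle\alpha,\theta\rangle|/(2|\alpha|)$. Averaging over $\theta$ gives $\nu\le C_\epsilon r^{-1/2}$. If $t<r$, we can take $\theta$ orthogonal to all the tasks, so no $\nu>0$ is possible. These two bounds also cover $D<2r$, where $\kappa<\sqrt2$. ∎

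### A.2 The worst-case to average-case reduction

Let $C_0$ be a large absolute constant, fixed in A.3. Put
$$d=r-1,\quad k=D/d,\quad L=\log(k\log d),\quad \mu_0=k^{1/4}L^{C_0},\quad \delta_0=d^{-200}e^{-\mu_0^2}.$$
Unless stated otherwise, $a$ and $w$ are independent $\mathcal N(0,I_d)$ vectors.

**Proposition 1.** *Let $d\ge d_0(\epsilon)$, $1\le k\le d^2/L^{5C_0}$ and $\mu_0\le\mu\le L\mu_0$. Let $\beta,H:\mathbb R^d\to\mathbb R^D$ be measurable, with $|\beta|^2\equiv D$ and $\mathbb E\beta(a)\beta(a)^\top=I$. Set $K(a,w)=\langle\beta(a),H(w)\rangle$. If*
$$\mathbb P\big(K(a,w)(\langle a,w\rangle+\mu)\le0\big)\le\delta_0,$$
*then $\mathbb P_w(\mathbb E_aK(a,w)\le0)\le\epsilon$.*

*Proof of Theorem 2.* Write $\bar e=\mathbb E_\alpha\operatorname{err}(\alpha,h)$. Errors are at most one, so it suffices to show that $\bar e\le e^{-C_\epsilon\Lambda}$ implies $\operatorname{err}(\theta,h)\le\epsilon$.

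If $\operatorname{err}(\theta,h)>\epsilon$, then the error exceeds $\epsilon/2$ on the cap of angle $\epsilon$ around $\theta$. This gives $\bar e\ge(c\epsilon)^r$, and settles all cases with $\Lambda\ge c_\epsilon r$. Those cases include bounded $r$. They also include $k>d^2/L^{5C_0}$, provided the exponent in $\Lambda$ is at least $3C_0$.

In the remaining cases, $\mu_0^2+\log d\le C\Lambda$. Indeed, $L\le2\log k$ if $k\ge\log d$, and $\mu_0^2\le C\log d$ otherwise.

Take $\theta$ to be the first basis vector and write $z=(z_1,w)$. Let $\lambda_0=4\mu_0/\epsilon$. A standard Gaussian lies in $[\lambda_0,2\lambda_0]$ with probability at least $e^{-2\lambda_0^2}$. So for $C_\epsilon$ large, some $\lambda$ in this interval satisfies
$$\mathbb E_a\operatorname{err}((\lambda,a),h)<\epsilon\delta_0/4.$$

By the Lipschitz property, we can choose heads $\beta(a)$ with finitely many values and with average error still below $\epsilon\delta_0/4$. After a change on a set of arbitrarily small measure, $\beta$ is constant on each of $N\geq D$ cells of equal measure. The error of a head is upper semicontinuous in the head, so we may perturb these $N$ values into general position. Now apply (F1) and replace $h$ by $A^{-\top}h$. This changes no prediction and gives the normalization of Proposition 1.

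The pair $(z,h(x))$ has the law of $(z,H(z,\omega))$ for some measurable $H$ and an independent uniform variable $\omega$. For large $d$, Markov's inequality shows that, outside a set of $(z_1,\omega)$ of probability $\epsilon/2$, the conditional average error is at most $\delta_0$ and $\epsilon/4\le|z_1|\le\epsilon L/8$.

For such $(z_1,\omega)$, apply Proposition 1 with $\mu=\lambda|z_1|$ and accuracy $\epsilon/2$. When $z_1<0$, first replace $H(w)$ by $-H(-w)$. The head $\mathbb E_a\beta(a)$ then predicts $\operatorname{sign}z_1$ with total error at most $\epsilon$. ∎

### A.3 Proof of Proposition 1

We use the following conventions.

- $X=\tilde O(Y)$ means $|X|\le C_\epsilon L^CY$, where the absolute exponent $C$ **does not depend on $C_0$**. We choose $C_0$ last, much larger than all these exponents.
- The notation $o(\cdot)$ refers to $d\to\infty$. Note that $\log\log d\le L\le3\log d$ and $D\le d^3$.
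- A property holds for *typical* $w$ if it fails with probability $o(1)$, uniformly in the data of the proposition. We impose only a bounded number of such properties.

Let $U=\{\langle\beta(\cdot),y\rangle:y\in\mathbb R^D\}$. Every $f\in U$ satisfies $\|f\|_\infty\le\sqrt D\|f\|_2$. Since $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, it follows that $\|f\|_\infty\le D\|f\|_1$. Put
$$K_w=K(\cdot,w)\in U,\qquad \hat w=w/|w|,\qquad u=\langle a,\hat w\rangle,\qquad s=\mu/|w|.$$
The assumptions give $\mu=o(\sqrt d)$. For typical $w$,
$$\big||w|^2-d\big|\le L\sqrt d,\qquad s\le\tfrac12,\qquad \mathbb P_a\big(K_w\cdot(u+s)\le0\big)\le d^{-100}. \tag{1}$$
Rescale $H$ so that $\|K_w\|_1=1$ whenever $K_w\ne0$. Then $|K_w|\le d^3$.

The first lemma shows that a score with the correct signs cannot concentrate on a small set.

**Lemma 1.** *For typical $w$, we have $\|K_w\|_2^2\le8k\log^3d$. Consequently,*
$$\|K_w^{(m)}\|_F\le C\sqrt{m!}\,L^m\quad\text{for all }m\ge0. \tag{2}$$

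*Proof.* Let $\ell=\lceil20\log d\rceil$, and let $U_p$ be the unit ball of $\|\cdot\|_p$ in $U$. Let $N(\tau)$ be the largest size of a subset of $U_1$ whose pairwise $\|\cdot\|_\ell$-distances exceed $\tau$. Then $N(\tau)=1$ for $\tau\ge2D$.

For $1\le\tau\le2D$, Hölder's inequality gives $2U_1\cap2\tau U_\ell\subseteq C\sqrt\tau\,U_2$. Also $\mathbb E_g\|\langle\beta,g\rangle\|_\ell\le\sqrt{D\ell}$. Cover $U_1$ by $N(2\tau)$ balls of radius $2\tau$. Then use (F3) to cover each piece by balls of radius $\tau/2$. This yields
$$\log N(\tau)\le\log N(2\tau)+CD\ell/\tau .$$
Summing over dyadic scales gives $\log N(\tau)\le CD\ell/\tau$. We take $\tau=k\log^3d$ and obtain a $\tau$-net $\mathcal M$ of $U_1$ with $\log|\mathcal M|\le Cd/\log^2d$.

For $f\in\mathcal M$, let $E_f=\{|f|>3\tau\}$. When $\mathbb P(E_f)\ge d^{-6}$, define
$$\Phi_f(w)=\mathbb E_a\big[\max\{0,-\operatorname{sign}(f(a))(\langle a,w\rangle+\mu)\}\ \big|\ E_f\big].$$
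The Lipschitz constant of $\Phi_f$ is at most $\sup_{|v|=1}\mathbb E[|\langle a,v\rangle|\mid E_f]\le C\sqrt{\log d}$. Its mean is at least $c\sqrt d$, because $\mu\le\sqrt d$ and $|a|\ge\sqrt d/2$ on most of $E_f$. Gaussian concentration gives $\mathbb P(\Phi_f\le1)\le e^{-cd/\log d}$. By a union bound, a typical $w$ has $\Phi_f(w)>1$ for all such $f$.

Now choose $f\in\mathcal M$ with $\|K_w-f\|_\ell\le\tau$. Then $\mathbb P(|K_w-f|>3\tau)\le3^{-\ell}\le d^{-20}$. By (1), $f$ has the sign of $\langle a,w\rangle+\mu$ on $E_f$, apart from a set of measure $2d^{-20}$. If $\mathbb P(E_f)\ge d^{-6}$, Cauchy–Schwarz would give $\Phi_f(w)\le Cd^{6}d^{-10}\sqrt d<1$. Hence $\mathbb P(E_f)<d^{-6}$.

It follows that $\mathbb P(|K_w|>6\tau)\le2d^{-6}$, so $\|K_w\|_2^2\le6\tau+2\le8\tau$. For (2), apply (F2) with $\vartheta=1/L$. By Hölder's inequality, $\|K_w\|_{1+\vartheta^2}\le\|K_w\|_2^{2\vartheta^2}\le C$. ∎

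Put $\eta=k^{1/4}/\sqrt d$. Since $\eta\le2sL^{-C_0}$, any quantity that is $\tilde O(\eta)$ is $o(s)$.

**Lemma 2.** *Fix $m\ge2$ and a subspace $\mathcal V\subseteq(\mathbb R^d)^{\otimes m}$ of dimension at most $D$. For typical $w$,*
$$\|\Pi_{\mathcal V}\hat w^{\otimes m}\|_F=\tilde O\big(\sqrt{D/d^m}+d^{-1/2}\big).$$
*In particular, let $m\ge3$, and let $\mathcal T$ be a linear map of norm $O(1)$ that does not depend on $w$. For typical $w$,*
$$\langle\mathcal TK_w^{(m)},\hat w^{\otimes m}\rangle=\tilde O(\eta)=o(s). \tag{3}$$

*Proof.* The difference $w^{\otimes m}-\mathrm{He}_m(w)$ is a sum of boundedly many terms $\pm I^{\otimes j}\otimes w^{\otimes(m-2j)}$ with $j\ge1$, up to permutation of slots. Under (1), its norm is $O(d^{(m-1)/2})$. Also $\mathbb E\|\Pi_{\mathcal V}\mathrm{He}_m(w)\|_F^2\le m!\,D$. Markov's inequality proves the first claim, with failure probability $O(L^{-2})$.

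For (3), take $\mathcal V=\{\mathcal Tf^{(m)}:f\in U\}$ and use (2). Both $\sqrt k/d$ and $d^{-1/2}$ are at most $\eta$, since $1\le k\le d^2$. ∎

Next we show that the score nearly vanishes on the decision boundary. Define
$$b_m=\mathbb E_a[K_w\mathrm{He}_m(u)]=\langle K_w^{(m)},\hat w^{\otimes m}\rangle,\qquad m_0=500.$$

**Lemma 3.** *For typical $w$, every polynomial $q$ of degree at most two that depends only on the projection of $a$ onto $w^\perp$ satisfies*
$$\sum_{m\le m_0}\frac{\mathrm{He}_m(-s)}{m!}\,\mathbb E_a[K_w\,q\,\mathrm{He}_m(u)]=O(d^{-7}\|q\|_2). \tag{4}$$
*Moreover, if $w$ is typical and $b_0\le0$, then $b_2\le-cs$.*

*Proof.* Let $U'$ be spanned by the products of elements of $U$ with polynomials of degree at most two. Its dimension is at most $d^5$. For $F\in U'$,
$$\mathbb E[F\mid u]=\sum_m\langle F^{(m)},\hat w^{\otimes m}\rangle\,\mathrm{He}_m(u)/m!.$$
Let $\hat w'$ be an independent copy of $\hat w$. For $m>m_0$ and any tensor $T$,
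$$\mathbb E_w\langle T,\hat w^{\otimes m}\rangle^2\le\|T\|_F^2\big(\mathbb E\langle\hat w,\hat w'\rangle^{2m}\big)^{1/2}\le Cd^{-m_0/2}\|T\|_F^2 .$$
Sum over an orthonormal basis of $U'$ and apply Markov's inequality. For typical $w$ and all $F\in U'$, the part of $\mathbb E[F\mid u]$ of degree above $m_0$ then has norm at most $d^{-110}\|F\|_2$.

Normalize $\|q\|_2=1$, and let $\pi_q(u)$ be the part of $\mathbb E[K_wq\mid u]$ of degree at most $m_0$. The left side of (4) equals $\pi_q(-s)$. Since $\|\pi_q\|_2\le d^3$, the polynomial $\pi_q$ is $O(d^3)$-Lipschitz on $[-1,1]$. Let $I_+$ and $I_-$ be the intervals of length $d^{-20}$ immediately above and below $-s$. Then
$$\mathbb E[K_wq\mid u\in I_\pm]=\pi_q(-s)+O(d^{-17}).$$
Take $q=1$ and subtract these two equations. The sign condition in (1) gives $\mathbb E[|K_w|\mid u\in I_+]=O(d^{-17})$. A general $q$ is independent of $u$, so
$$\big|\mathbb E[K_wq\mid u\in I_+]\big|\le\big(d^3\,\mathbb E[|K_w|\mid u\in I_+]\big)^{1/2}=O(d^{-7}).$$
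This proves (4).

For the last claim, (1) gives $\|\pi_1\|_2\ge\mathbb E[K_w\operatorname{sign}(u+s)]-o(1)=1-o(1)$. It also gives
$$b_1+sb_0=\mathbb E[K_w\cdot(u+s)]\ge\mathbb E|K_w\cdot(u+s)|-o(1)\ge\mathbb E|\pi_1(u)(u+s)|-o(1)\ge c.$$
The final step uses equivalence of norms on polynomials of degree at most $m_0$, uniformly over $|s|\le1/2$. Thus $b_0\le0$ implies $b_1\ge c$. By (3) and (4) with $q=1$,
$$b_0-sb_1-\tfrac12(1-s^2)b_2=o(s).$$
Hence $b_2\le-cs$. ∎

When $k$ is small compared with $d$, this negative quadratic term is carried by about $k$ fixed directions. Write $M_w=K_w^{(2)}$, so that $b_2=\hat w^\top M_w\hat w$.

**Lemma 4.** *Suppose $k\le d/L^{C_0}$. There is a traceless symmetric matrix $S_0$, not depending on $w$, with $\|S_0\|\le4$ and $\|S_0\|_F\le4\sqrt k$, such that every typical $w$ with $b_0\le0$ satisfies*
$$\hat w^\top M_wS_0\hat w\le-cs .$$

*Proof.* Let $(Q_j)$ be a Frobenius-orthonormal basis of $\mathcal Q=\{f^{(2)}:f\in U\}$. Set
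$$S=\frac4d\sum_jQ_j^2,\qquad S_0=S-\frac{\operatorname{tr}S}{d}I .$$
For a unit vector $v$ and the standard basis $(e_i)$, Bessel's inequality gives $\sum_j|Q_jv|^2=\sum_{i,j}\langle Q_j,e_iv^\top\rangle^2\le d$. Thus $0\preceq S\preceq4I$ and $\operatorname{tr}S\le4k$. The norm bounds on $S_0$ follow.

Let $Y=\Pi_{\mathcal Q}(\hat w\hat w^\top)$. By Lemma 2,
$$\hat w^\top Y\hat w=\|Y\|_F^2=\tilde O(k/d)=o(1).$$
The Hermite decomposition of $|w|^3Y\hat w$ is
$$\sum_j(w^\top Q_jw)Q_jw=Z(w)+2\sum_jQ_j^2w+(\Pi_{\mathcal Q}I)w,$$
where $Z$ is the component of degree three. We have
$$\mathbb E|Z|^2\le6\Big\|\sum_jQ_j\otimes Q_j\Big\|_F^2\le6D,\qquad \mathbb E|(\Pi_{\mathcal Q}I)w|^2\le d.$$
Together with (1), this shows that typical $w$ satisfy
$$Y\hat w=\tfrac12S\hat w+\tilde O(\eta). \tag{5}$$

Let $Y_\perp$ be the compression of $Y$ to $w^\perp$, namely
$$Y_\perp=Y-\hat w(Y\hat w)^\top-(Y\hat w)\hat w^\top+\|Y\|_F^2\,\hat w\hat w^\top.$$
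We apply (4) to $q(a)=a^\top Y_\perp a-\operatorname{tr}Y_\perp$, which has $\|q\|_2\le\sqrt2$. The expectations in (4) are $\psi_m=\langle K_w^{(m+2)},Y_\perp\otimes\hat w^{\otimes m}\rangle$. By (2), (5) and the symmetry of $K_w^{(m+2)}$,
$$\psi_m=\langle K_w^{(m+2)},Y\otimes\hat w^{\otimes m}\rangle-\langle K_w^{(m+2)},S\hat w\otimes\hat w^{\otimes(m+1)}\rangle+\|Y\|_F^2\,b_{m+2}+o(s).$$
For $1\le m\le m_0$, the first three terms are $o(s)$ by (3), applied with $\mathcal T=\Pi_{\mathcal Q}\otimes I$, $S\otimes I$ and $I$ respectively. So (4) gives $\psi_0=o(s)$.

Since $M_w\in\mathcal Q$, we have $\langle M_w,Y\rangle=b_2$. Therefore
$$\hat w^\top M_wS_0\hat w=\big(1+\|Y\|_F^2-\operatorname{tr}S/d\big)b_2+o(s).$$
The bracket equals $1+o(1)$, and Lemma 3 completes the proof. ∎

*Proof of Proposition 1.* Suppose the conclusion fails. Then the set $\mathcal W$ of typical $w$ with $b_0\le0$ has probability at least $\epsilon/2$. Write $\mathbb E_{\mathcal W}$ for expectation conditional on this set. Define
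$$\bar K(a,w)=K_w(a)\frac{\mathbf 1_{\mathcal W}(w)}{\mathbb P(\mathcal W)},\qquad \bar K^{(m,n)}=\mathbb E[\bar K\,\mathrm{He}_m(a)\otimes\mathrm{He}_n(w)].$$
As a $d^m\times d^n$ matrix, $\bar K^{(m,n)}$ has rank at most $D$. Its nuclear norm is therefore at most $\sqrt D$ times its Frobenius norm. By (2) and Bessel's inequality in $w$,
$$\|\bar K^{(m,n)}\|_F\le C_\epsilon\sqrt{m!\,n!}\,L^m. \tag{6}$$

For symmetric $R$ with $\|R\|\le1/2$, let $\mathbb P_R$ be the joint Gaussian law of $(a,w)$ with standard marginals and $\mathbb E_R[aw^\top]=R$. Its density with respect to the independent law has squared $L^2$ norm $\det(I-R^2)^{-1}\le e^{2\|R\|_F^2}$. By Cauchy–Schwarz,
$$\mathbb P_R\big(\bar K\cdot(\langle a,w\rangle+\mu)<0\big)\le d^{-100}\quad\text{whenever }\|R\|_F^2\le\mu_0^2/2. \tag{7}$$
Set $\rho=k^{-1/4}/(10L)$, so that $\rho\mu\ge L^{C_0-1}/10$.

**Case 1: $k>d/L^{C_0}$.** Take $R=\rho I$. Then $\|R\|_F^2=\rho^2d\le\mu_0^2/2$. Also $\rho^2d\ge\log^2d$, because $k\le d^2/L^{5C_0}$ and, in this case, $L\ge\frac12\log d$. Bernstein's inequality gives $\mathbb P_R(\langle a,w\rangle\le0)\le e^{-c\rho^2d}$. Combining this with (7) and $|\bar K|\le C_\epsilon d^3$, we get $\mathbb E_R\bar K\ge-o(1)$.

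On the other hand, Mehler's formula gives $\mathbb E_R\bar K=\sum_m\rho^m\operatorname{tr}\bar K^{(m,m)}/m!$. By (6),
$$\mathbb E_R\bar K=\mathbb E_{\mathcal W}\Big[b_0+\rho|w|b_1+\tfrac{\rho^2}2\big(|w|^2b_2-\operatorname{tr}M_w\big)\Big]+\tilde O(\rho^3\sqrt D).$$
On $\mathcal W$ we have $b_0\le0$, $b_1=\tilde O(1)$, $b_2\le-cs$ and $\operatorname{tr}M_w=\tilde O(\sqrt d)$. Hence
$$\mathbb E_R\bar K\le\rho\sqrt d\,\big(\tilde O(1)-c\rho\mu\big)\le-1,$$
which is a contradiction.

**Case 2: $k\le d/L^{C_0}$.** For $|\xi|\le\rho$, let $R_\xi=\xi S_0-(\mu/d)I$. Since $\mu\le\sqrt d$ and $\mu/d\le\rho$, we have
$$\operatorname{tr}R_\xi=-\mu,\qquad\|R_\xi\|\le k^{-1/4}/(2L),\qquad\|R_\xi\|_F\le2k^{1/4}.$$
Define $G(R)=\mathbb E_R[\bar K\cdot(\langle a,w\rangle-\operatorname{tr}R)]$. By (7) and Cauchy–Schwarz,
$$G(R_\xi)\ge-1. \tag{8}$$

To expand $G$, first replace $\bar K$ by the generating function $\exp(\langle x,a\rangle+\langle y,w\rangle-|x|^2/2-|y|^2/2)$. This factor shifts the means of $a$ and $w$ to $x+Ry$ and $y+Rx$. The resulting expectation is
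$$e^{x^\top Ry}\big(x^\top(I+R^2)y+x^\top Rx+y^\top Ry\big).$$
Comparing coefficients gives
$$G(R)=\sum_{m\ge0}\big[A_m(I+R^2;R)+B_m(R;R)\big], \tag{9}$$
with the following definitions.

- $A_m(X;R)$ contracts $\bar K^{(m+1,m+1)}/m!$ with one copy of $X$ and $m$ copies of $R$. Each matrix joins an $a$-slot to a $w$-slot.
- $B_m(X;R)$ is the sum of the contractions of $\bar K^{(m+2,m)}/m!$ and $\bar K^{(m,m+2)}/m!$. Here $X$ joins two slots on the longer side, and each copy of $R$ joins an $a$-slot to a $w$-slot.

Contracting two slots on the same side does not increase the rank. With $\Gamma_m=C_\epsilon(m+2)L^{m+2}$, inequality (6) therefore gives
$$|A_m(X;R)|\le\Gamma_m\sqrt D\,\|X\|\|R\|^m,\qquad |B_m(X;R)|\le\Gamma_m\|X\|_F\min\{\sqrt D\|R\|^m,\ \|R\|_F^m\}.$$
The corresponding product bounds hold when different matrices occupy the $R$-slots. The series (9) thus converges absolutely at $R=R_\xi$. The identity holds for polynomial kernels, and it extends to $\bar K$ by truncating the Hermite expansion, since $G(R)$ is an $L^2$-continuous functional of the kernel.

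We now estimate every term of (9) at $R=R_\xi$, using $D=kd$ and $k\le d$.

- $A_0(I;R)=\mathbb E_{\mathcal W}[|w|b_1]=\tilde O(\sqrt d)$.
- $\sum_{m\ge0}A_m(R^2;R)+\sum_{m\ge2}A_m(I;R)=\tilde O(\sqrt D\,k^{-1/2})=\tilde O(\sqrt d)$.
- $B_0+B_1=\tilde O(\sqrt k)$, and $\sum_{m\ge3}B_m=\tilde O(\sqrt D\,k^{1/4}k^{-3/4})=\tilde O(\sqrt d)$.
- $A_1(I;R)=\xi A_1(I;S_0)+\tilde O(\sqrt D\mu/d)$, where $\sqrt D\mu/d\le\sqrt k$.
- $B_2(R;R)=\xi^3B_2(S_0;S_0)+\tilde O(\sqrt d)$. To see this, expand by trilinearity. A factor $(\mu/d)I$ in the $X$-slot contributes $\tilde O(\sqrt D\cdot\mu d^{-1/2}\cdot k^{-1/2})$. Such a factor in an $R$-slot contributes $\tilde O(\sqrt D\mu/d)$.

Altogether,
$$G(R_\xi)=\xi A_1(I;S_0)+\xi^3B_2(S_0;S_0)+\tilde O(\sqrt d).$$
By Lemma 4 and (2), the linear coefficient satisfies
$$A_1(I;S_0)=\mathbb E_{\mathcal W}\big[w^\top M_wS_0w-\langle M_w,S_0\rangle\big]\le-c\mu\sqrt d+\tilde O(\sqrt k).$$
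The cubic term cancels in the following positive combination:
$$8G(R_{\rho/2})+G(R_{-\rho})=3\rho A_1(I;S_0)+\tilde O(\sqrt d)\le\sqrt d\,\big(\tilde O(1)-c\rho\mu\big)<-9.$$
This contradicts (8). ∎

### A.4 From the task distribution to finitely many tasks

*Proof of Theorem 3.* Suppose first that $D\le r^3$, so that $\log D\le3\Lambda$. Apply Theorem 2 with accuracy $\epsilon/2$, and then apply Lemma 5 below. For $t$ as in the statement, the deviation in Lemma 5, multiplied by the prefactor in Theorem 2, is at most $\epsilon/2$. This gives diversity.

If $D>r^3$, then $\Lambda\ge r$. By the VC inequality, with probability at least $1-\delta$, every cap of angle $\epsilon$ contains at least a fraction $(c\epsilon)^r$ of the task directions. So if some target has error above $\epsilon$, the average training error is at least $(c\epsilon)^r\epsilon/2$. This again gives diversity. ∎

**Lemma 5.** *For $t$ i.i.d. tasks, with probability at least $1-\delta$, every $h\in\mathcal H_D$ satisfies*
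$$\mathbb E_\alpha\operatorname{err}(\alpha,h)\le\frac1t\sum_j\operatorname{err}(\alpha_j,h)+\frac{CD\sqrt{\log 2t}}{t^{1/4}}+\sqrt{\frac{\log(1/\delta)}t}.$$

*Proof.* The functions $\operatorname{err}(\cdot,h)$ are uniformly Lipschitz on the sphere, so a countable subfamily suffices for the supremum. By bounded differences and symmetrization, it is enough to bound the Rademacher average of the vectors $(\operatorname{err}(\alpha_j,h))_{j\le t}$ for fixed tasks.

Let $n=\lceil\sqrt t\rceil$. For fixed $h$, the events $\{\langle\alpha,z\rangle\langle\beta,h\rangle\le0\}$ form a class of VC dimension $O(D)$. Hence there are points $(z_i,h_i)_{i\le n}$ such that, uniformly in $\alpha$, the error $\operatorname{err}(\alpha,h)$ is within $C\sqrt{D/n}$ of
$$\widehat{\operatorname{err}}(\alpha)=\min_\beta\tfrac1n\#\{i:\langle\alpha,z_i\rangle\langle\beta,h_i\rangle\le0\}.$$

The signs of all minors of a matrix determine the set of sign vectors of its column space. Therefore $(\widehat{\operatorname{err}}(\alpha_j))_j$ is determined by the signs of the numbers $\langle\alpha_j,z_i\rangle$ and of the minors of the $n\times D$ matrix with rows $h_i$. These are at most $tn+(2n)^D$ polynomials, of degree at most $D$, in at most $2nD$ variables.

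By (F5), at most $\exp(CnD^2\log2t)$ vectors arise as $h$ varies. Massart's finite class bound then shows that the Rademacher average is at most
$$C\sqrt{D/n}+C\sqrt{nD^2\log(2t)/t}\le CDt^{-1/4}\sqrt{\log2t}.\qquad∎$$

## B Proofs in Section 4

*Proof of Corollary 1.* Since $h^\star\in\mathcal H$, the first stage almost surely attains zero empirical error. The VC inequality for independent samples then gives
$$\frac1t\sum_j\operatorname{err}(\alpha_j,\hat h)\le C\sqrt{\frac{V+\log(1/\delta)}{nt}}$$
with probability at least $1-\delta$. Theorem 3 converts this into a bound on $\operatorname{err}(\theta,\hat h)$. Given $\hat h$, the second stage is empirical risk minimization over halfspaces in $\mathbb R^D$, and its excess error is at most the last term of the claimed bound with probability at least $1-\delta$. A union bound finishes the proof. ∎

*Proof of Corollary 2.* Each training task has a head with almost surely positive margin. Scaling this head to infinity sends its logistic risk to zero, by dominated convergence. On the target, the logistic loss is at least $\log2$ times the zero-one loss. ∎
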